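# DIRECTIONAL FRITZ JOHN CONDITIONS FOR MULTIOBJECTIVE PROGRAMS CONSTRAINED BY DEGENERATE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multiobjective programs with directionally Lipschitz objectives and the constraint $0\in F(x,y)+N_\Omega(y)$, where $F$ is smooth and $\Omega$ is given by finitely many $C^2$ inequalities. Our only qualification is metric subregularity of these inequalities. We prove that in every critical direction a Fritz John rule holds at some lower-level multiplier, with the objective weights and the adjoint vector not both zero. The rule uses convexified directional subdifferentials of the objectives, together with $\nabla F$ and the first two derivatives of the inequalities at the solution. It can give nonzero weights when exact penalization or the Guignard condition fails. For a unique multiplier we also obtain a rule with limiting subdifferentials, which removes a subregularity hypothesis from a theorem of Meng, Xiao and Ren. The rule for the zero direction extends to cone reducible constraints and to constraints depending on $x$.

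**Key words:** *parameterized variational inequalities, multiobjective program, Fritz John conditions, nonunique multipliers*

**Mathematics Subject Classification:** *49J53, 90C29, 90C33, 90C46*

## 1 Introduction

We are concerned with the program

$$\text{(MP-GEC)}\qquad \min\ \varphi(x,y)\quad\text{s.t.}\quad 0\in M(x,y):=F(x,y)+N_\Omega(y).$$

Here $\varphi:R^{n+m}\to R^l$, $F:R^{n+m}\to R^m$, and $\Omega=\{y\mid g(y)\le 0\}$ with $g:R^m\to R^q$ of class $C^2$. For convex $\Omega$ the constraint is a parameterized variational inequality. For nonconvex $\Omega$ our results refer to the generalized equation as written.

Suppose that the constraint is replaced by its Karush-Kuhn-Tucker (KKT) system. The usual Fritz John conditions then contain weights $z^*$ for the objectives, an adjoint vector $v^*$, and a multiplier $\mu$ for $g$. If the active gradients of $g$ are dependent, these conditions say nothing: they hold with $z^*=0$, $v^*=0$ and any linear dependence $\mu$. A useful rule must assert that $(z^*,v^*)\ne0$.

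Earlier work obtains such rules under additional assumptions. One approach requires metric subregularity of the complementarity mapping

$$\mathcal H(y,\lambda)=(g(y),\lambda)-\operatorname{gph}N_{R^q_-},$$

or a closely related calmness property [4, 12, 15]. Gfrerer and Outrata [7] estimate the coderivative of $N_\Omega$ under 2-regularity. Another approach assumes subregularity of the whole equilibrium constraint [1, 8]. The sharpest conditions of this kind known to us are those of Gfrerer and Ye [9], who also assume that $g$ is 2-nondegenerate.

Meng, Xiao and Ren [14, Theorem 4.4] give a directional rule for (MP-GEC). Besides subregularity of $g(y)\le0$, they assume a unique lower-level multiplier, directional subregularity of $\mathcal H$, and an adjoint implication. That implication concludes only $v^*=0$, so it allows dependent gradients. This suggests a question: *does the adjoint implication, suitably formulated, suffice without the other two hypotheses?*

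We show that it does. Assuming that $g(y)\le 0$ is metrically subregular, we obtain the following.

- For directionally Lipschitz objectives, a rule with $(z^*,v^*)\neq0$ and convexified subdifferentials holds in every critical direction (Theorem 4.2). The multiplier set may be arbitrary. If $M$ is subregular in that direction, then $z^*\ne0$ can be achieved without 2-nondegeneracy.
- For the zero direction, the rule extends to constraints $g(x,y)\le0$ that are subregular in the joint variables (Corollary 4.3). It also extends to cone reducible constraints.
- For a unique multiplier, the hypothesis on $\mathcal H$ can be deleted from [14, Theorem 4.4], keeping the limiting subdifferential (Theorem 4.4).
- Our qualification condition implies neither an error bound for $M$ nor the Guignard condition (Examples 4.6 and 4.7).

Since exact penalization is unavailable, we construct improving feasible points by a fixed point theorem, in the tradition of Halkin [10]. The idea of linearizing more than once comes from [5, 9]. One-sided sign conditions like ours were found by Harder [11] for complementarity constraints under a Guignard condition. Ma and Sun [13] use topological methods for the stability of square generalized equations.

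Section 2 fixes the notation. Section 3 constructs solutions of the generalized equation from its second linearization. Section 4 contains the optimality conditions and examples, and Section 5 concludes.

## 2 Preliminaries

We follow [16] for the tangent cone $T$, the regular and limiting normal cones $\widehat N$ and $N$, and the subdifferentials $\widehat\partial$ and $\partial$. We write $\mathcal B$ for the closed unit ball, $\Pi$ for the projection, and $C^\circ$ for the polar cone. Normal cones are empty at points outside the set.

**Definition 2.1.** A *directional neighborhood* of $\bar w$ in direction $d$ is a set $\{\bar w+td'\mid 0\le t\le\delta,\ \|d'-d\|\le\delta\}$ with $\delta>0$.

(i) A function is *Lipschitz in direction $d$* if it is Lipschitz on such a set.

(ii) A mapping $M$ with $0\in M(\bar w)$ is *subregular in direction $d$* if $\operatorname{dist}(w,M^{-1}(0))\le\kappa\operatorname{dist}(0,M(w))$ on such a set, for some $\kappa$.

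(iii) For a scalar function $f$, the set $\partial f(\bar w;d)$ consists of the limits of vectors in $\widehat\partial f(\bar w+t_jd_j)$ with $t_j\downarrow0$ and $d_j\to d$. Its convex hull is denoted by $\bar\partial f(\bar w;d)$.

Directional normal cones and coderivatives are defined by the same limiting process, as in [14]. If $f$ is Lipschitz in direction $d$, then $\bar\partial f(\bar w;d)$ is nonempty and compact. For $d=0$ it is the Clarke subdifferential $\bar\partial f(\bar w)$. Note that (i) is a two-point estimate. The inequality displayed in [14] compares only with the base point, and we make no claim under that weaker property.

Throughout, $\bar w=(\bar x,\bar y)$ is feasible, and $F$ is continuous and is Fréchet differentiable at $\bar w$. We call $\bar w$ a *local weak Pareto solution* if no nearby feasible point strictly decreases every objective. Near $\bar y$ we write

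$$\Omega=\{y\mid g(y)\in D\},\qquad g(\bar y)=0,$$

where $D$ is a closed convex cone. Inequalities correspond to $D=R^q_-$ after the inactive ones are discarded. Any $C^2$-cone reducible constraint, such as a second-order cone or semidefinite constraint, takes this form after composition with its reduction map.

**Definition 2.2.** The *metric subregularity constraint qualification* (MSCQ) holds at $\bar y$ if there is $\kappa$ with $\operatorname{dist}(y,\Omega)\le\kappa\operatorname{dist}(g(y),D)$ for all $y$ near $\bar y$.

**Lemma 2.3** ([8, Proposition 4 and Theorem 3]). *Under MSCQ, for $y\in\Omega$ near $\bar y$,*
$$N_\Omega(y)=\widehat N_\Omega(y)=\nabla g(y)^TN_D(g(y)).$$
*Every $y^*$ in this cone equals $\nabla g(y)^T\lambda$ for some $\lambda\in N_D(g(y))$ with $\|\lambda\|\le\kappa\|y^*\|$.*

**Lemma 2.4** ([3]). *Let $P$ be a convex polyhedron, let $a^*\in N_P(a)$, and let $C=T_P(a)\cap\{a^*\}^\perp$ be the critical cone. Then $\operatorname{gph}N_P-(a,a^*)$ coincides with $\operatorname{gph}N_C$ near the origin, and*
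$$\widehat N_{\operatorname{gph}N_P}(a,a^*)=C^\circ\times C.$$
*The limiting normal cone at $(a,a^*)$ is the union of the regular normal cones over any sufficiently small neighborhood of that point.*

## 3 Calculus for the twice linearized constraint

Put $\bar y^*=-F(\bar w)$, $A=\nabla g(\bar y)$ and $Q_\lambda=\sum_i\lambda_i\nabla^2g_i(\bar y)$. The multiplier set, the critical cone and the directional multiplier set are

$$\Lambda=\{\lambda\in D^\circ\mid A^T\lambda=\bar y^*\},\qquad K=\{v\mid Av\in D,\ \langle\bar y^*,v\rangle=0\},$$

$$\Lambda(v)=\operatorname{argmax}_{\lambda\in\Lambda}\langle Q_\lambda v,v\rangle .$$

Under MSCQ, the graphical derivative of $N_\Omega$ at $(\bar y,\bar y^*)$ is known to be

$$\Theta(v):=\{Q_\lambda v\mid\lambda\in\Lambda(v)\}+N_K(v), \tag{3.1}$$

see [2, 6, 8]. The proof of Proposition 3.3 recovers this formula along the way.

**Definition 3.1.** A direction $d=(u,v)$ is *linearized feasible* if $\omega:=-\nabla F(\bar w)d$ belongs to $\Theta(v)$. In that case put

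$$\Lambda_d=\{\lambda\in\Lambda(v)\mid \omega-Q_\lambda v\in N_K(v)\},$$

$$C_d=N_{\Theta(v)}(\omega)=\{e\in T_K(v)\mid\langle Q_\lambda v-\omega,e\rangle\le0\ \text{ for all }\lambda\in\Lambda(v)\},$$

$$\Gamma_d=\operatorname{cl}\bigcup_{e\in C_d}N_{C_d}(e)\times T_{C_d}(e).$$

For $d=0$ we have $\Lambda_d=\Lambda$ and $C_d=K$. If $\Lambda=\{\lambda\}$, then $C_d$ is the critical cone of $K$ at $(v,\omega-Q_\lambda v)$. If $D$ is polyhedral, so is $C_d$. The union defining $\Gamma_d$ then has one term for each face of $C_d$, and the closure is superfluous.

We shall assume

$$D\text{ is polyhedral, or } v=0. \tag{P}$$

For inequality constraints this is no restriction.

The next lemma serves for both linearizations. Let $h$ be a $C^2$ mapping and $P$ a closed convex set. Write $P(a)$ for the set of maximizers of $\langle\cdot,h(a)\rangle$ over $P$. Fix $a$, put $B=\nabla h(a)$, and fix $a^*\in B^TP(a)$. Define

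$$P_0=\{\mu\in P(a)\mid B^T\mu=a^*\},\qquad C=N_{B^TP(a)}(a^*),\qquad H_\mu=\nabla^2\langle\mu,h\rangle(a).$$

**Lemma 3.2.** *Suppose that $P$ is polyhedral or $h(a)=0$. Let $t_j\downarrow0$, $(e_j,e_j^*)\to(e,e^*)$ and $\mu_j\to\mu$ satisfy*
$$\mu_j\in P(a+t_je_j),\qquad \nabla h(a+t_je_j)^T\mu_j=a^*+t_je_j^*.$$
*Then $\mu$ maximizes $\mu'\mapsto\langle H_{\mu'}e,e\rangle$ over $P_0$, and $e^*\in H_\mu e+N_C(e)$.*

*Proof.* First, $\mu_j\in P(a)$ for large $j$. This is clear if $h(a)=0$. If $P$ is polyhedral, each $P(a+t_je_j)$ is one of finitely many faces, and a face that occurs infinitely often lies in $P(a)$ by continuity. It follows that $\mu\in P_0$ and

$$\langle\mu'-\mu_j,\ h(a+t_je_j)-h(a)\rangle\le0\qquad\text{for all }\mu'\in P(a). \tag{3.2}$$

Dividing by $t_j$ and passing to the limit gives $\langle B^T\mu'-a^*,e\rangle\le0$. Hence $e\in C$.

The vectors $(B^T\mu_j-a^*)/t_j$ lie in $C^\circ$ and converge to $\zeta:=e^*-H_\mu e$. Thus $\zeta\in C^\circ$. For $\mu'\in P_0$, divide (3.2) by $t_j^2$ and use Taylor's formula to obtain

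$$\tfrac12\langle(H_{\mu'}-H_\mu)e,e\rangle\le\langle\zeta,e\rangle\le0 .$$

This proves the maximality of $\mu$. The choice $\mu'=\mu$ gives $\langle\zeta,e\rangle=0$, so $\zeta\in N_C(e)$. □

For a nonempty compact convex set $\Sigma\subset R^q$ and a closed convex cone $C$, define

$$\Theta_{\Sigma,C}(e)=\{Q_\lambda e\mid\lambda\in\operatorname{argmax}_{\lambda'\in\Sigma}\langle Q_{\lambda'}e,e\rangle\}+N_C(e).$$

This mapping has closed graph and convex values. Let $\beta\ge\max_{\lambda\in\Sigma}\|Q_\lambda\|$. Every element of $\Theta_{\Sigma,C}(e)+\beta e$ is a subgradient at $e$ of the convex function $\frac12\max_{\lambda\in\Sigma}\langle(Q_\lambda+\beta I)\,\cdot\,,\cdot\,\rangle$ restricted to $C$. By monotonicity,

$$(e,e^*)\mapsto e+\tau e^*\ \text{ is injective on }\operatorname{gph}\Theta_{\Sigma,C}\quad\text{if }\tau>0,\ \tau\beta<1. \tag{3.3}$$

**Proposition 3.3.** *Assume MSCQ and (P), and let $d=(u,v)$ be linearized feasible. There is a nonempty compact convex set $\Sigma\subset\Lambda_d$ with the following property. Given $r,\varepsilon>0$, for each sufficiently small $s>0$ there is $t_s>0$ such that for $0<t\le t_s$ some continuous map $\Psi:r\mathcal B\to R^{2m}$ satisfies*

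$$(\bar y,\bar y^*)+t(v,\omega)+ts\,\Psi(e,e^*)\in\operatorname{gph}N_\Omega\quad\text{on } r\mathcal B, \tag{3.4}$$

$$\|\Psi(e,e^*)-(e,e^*)\|\le\varepsilon\quad\text{on } r\mathcal B\cap\operatorname{gph}\Theta_{\Sigma,C_d}. \tag{3.5}$$

*Proof.* *Step 1: the projection.* By Lemma 2.3 and Taylor's formula, there is $c$ such that
$$\langle y^*,y'-y\rangle\le c\|y^*\|\|y'-y\|^2$$
for $y,y'\in\Omega$ near $\bar y$ and $y^*\in N_\Omega(y)$. Suppose that $z-y\in N_\Omega(y)$ and $z'-y'\in N_\Omega(y')$ have norms at most $1/(4c)$. Adding the two corresponding inequalities gives $\|y-y'\|\le2\|z-z'\|$. Hence $\Pi_\Omega$ is single-valued and Lipschitz near $\bar y$, and $\Pi_\Omega(\bar y+\tau\bar y^*)=\bar y$ for small $\tau>0$.

*Step 2: the first linearization.* Fix $\rho\ge\kappa\|\bar y^*\|$ and put $\Lambda^\rho=\Lambda\cap[-\rho,\rho]^q$. Take $\tau$ small enough for Step 1 and for (3.3) with $\Sigma=\Lambda^\rho$. With $z=\bar y+\tau\bar y^*+t(a+\tau a^*)$, define

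$$R_t(a,a^*)=\frac1t\Big(\Pi_\Omega(z)-\bar y,\ \ \frac{z-\Pi_\Omega(z)}{\tau}-\bar y^*\Big).$$

On any bounded set, these maps are defined for small $t$ and have a Lipschitz constant depending only on $\tau$. They vanish at the origin, preserve $a+\tau a^*$, and take values in $t^{-1}(\operatorname{gph}N_\Omega-(\bar y,\bar y^*))$.

Apply Lemma 3.2 with $h=g$ and $P=D^\circ$, using the bounded multipliers of Lemma 2.3. It shows that every tangent vector $(b,b^*)$ to $\operatorname{gph}N_\Omega$ at $(\bar y,\bar y^*)$ satisfies

$$b^*\in Q_\lambda b+N_K(b)\quad\text{for some }\lambda\in\Lambda(b)\cap\Lambda^\rho. \tag{3.6}$$

In particular, all cluster points of $R_t(a,a^*)$ as $t\downarrow0$ lie in $\operatorname{gph}\Theta_{\Lambda^\rho,K}$. By (3.3) there is only one. Therefore $R_t$ converges, uniformly on bounded sets, to a Lipschitz retraction $R$ onto this graph, and $R$ preserves $a+\tau a^*$.

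Every point of the graph is thus a tangent vector, so $\Theta_{\Lambda^\rho,K}$ is the graphical derivative of $N_\Omega$. Its values on $K$ are nonempty. By (3.6), for $b\in K$ the maximizers of $\langle Q_\lambda b,b\rangle$ over $\Lambda^\rho$ form exactly the set $\Lambda(b)\cap\Lambda^\rho$. Since $\rho$ may be arbitrarily large and the graphical derivative does not depend on it, $\Theta_{\Lambda^\rho,K}=\Theta$.

*Step 3: the second linearization.* The set $\Sigma=\Lambda_d\cap\Lambda^\rho$ is compact and convex, and it is nonempty by Step 2. Take $P=\Lambda^\rho\times K^\circ$ and define $h$ by
$$\langle(\lambda,\zeta),h(b)\rangle=\tfrac12\langle Q_\lambda b,b\rangle+\langle\zeta,b\rangle .$$
Then $\Theta(b)=\nabla h(b)^TP(b)$. Along a convergent sequence in $\operatorname{gph}\Theta$, the multipliers $(\lambda,\zeta)$ are bounded. By (P), Lemma 3.2 applies at $(v,\omega)$. It shows that the tangent cone to $\operatorname{gph}\Theta$ there is contained in $\operatorname{gph}\Theta_{\Sigma,C_d}$.

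The maps
$$R'_s(e,e^*)=s^{-1}\big[R\big((v,\omega)+s(e,e^*)\big)-(v,\omega)\big]$$
are equi-Lipschitz, vanish at the origin, and preserve $e+\tau e^*$. Their cluster points as $s\downarrow0$ lie in that tangent cone. By (3.3), they converge to the identity on $\operatorname{gph}\Theta_{\Sigma,C_d}$, uniformly on bounded subsets.

Take $s$ so small that the error on $r\mathcal B\cap\operatorname{gph}\Theta_{\Sigma,C_d}$ is at most $\varepsilon/2$. Define $\Psi$ as $R'_s$, with $R_t$ in place of $R$. Then (3.4) and (3.5) hold for all small $t$. □

The following theorem of the alternative is the main step. Its proof chooses a displacement that works for all multipliers in $\Sigma$ at once, so jumps of the directional multiplier cause no difficulty.

**Theorem 3.4.** *Assume MSCQ and (P), and let $d$ be linearized feasible. Let $S_i\subset R^{n+m}$, $i\in I$, be nonempty compact convex sets with support functions $\sigma_i$, where $I$ is finite and possibly empty. Suppose that*

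$$0\in\sum_{i\in I}z_i^*S_i+\nabla F(\bar w)^Tv^*+(0,\ Q_\lambda v^*+\nu),\qquad(\nu,-v^*)\in\Gamma_d \tag{3.7}$$

*has no solution with $\lambda\in\Lambda_d$, $z^*\ge0$ and $(z^*,v^*)\ne0$.*

*Then there are $\gamma,r>0$ with the following property. For each sufficiently small $s>0$ there is $t_s>0$ such that, whenever $0<t\le t_s$ and $\|p\|\le\gamma$, some $k\in r\mathcal B$ satisfies*

$$tsp\in M(\bar w+td+tsk),\qquad \sigma_i(k)\le-\gamma\quad(i\in I). \tag{3.8}$$

*Proof.* Take $\Sigma$ from Proposition 3.3, and write $C=C_d$ and $\Xi=R^I_+\times R^m$. For $\xi=(z^*,v^*)\in\Xi$, consider the compact convex set

$$\mathcal A(\xi)=\sum_{i\in I}z_i^*S_i+\nabla F(\bar w)^Tv^*+\{(0,Q_\lambda v^*)\mid\lambda\in\Sigma\}.$$

By the hypothesis, compactness and homogeneity, there is $\delta>0$ such that

$$\operatorname{dist}\big((-a,-v^*),\ \{0\}\times\Gamma_d\big)^2\ge\delta\|\xi\|^2\qquad(\xi\in\Xi,\ a\in\mathcal A(\xi)). \tag{3.9}$$

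*Step 1: a descent selection.* Let $k(\xi)=(c(\xi),e(\xi))$ minimize
$$\max_{a\in\mathcal A(\xi)}\langle a,k\rangle+\tfrac12\|k\|^2\quad\text{over }k\in R^n\times C.$$
The minimizer is unique and depends continuously on $\xi$. Its optimality condition provides $a\in\mathcal A(\xi)$ with

$$-a-k\in\{0\}\times N_C(e),\qquad \max_{a'\in\mathcal A(\xi)}\langle a',k\rangle=\langle a,k\rangle=-\|k\|^2 .$$

Let $\zeta$ be the projection of $-v^*$ onto $N_C(e)$. Then $-v^*-\zeta\in T_C(e)$ and $\langle v^*,\zeta\rangle=-\|\zeta\|^2$. Thus $(-a-k,-v^*-\zeta)\in\{0\}\times\Gamma_d$, and (3.9) gives
$$\|k\|^2+\|\zeta\|^2\ge\delta\|\xi\|^2 .$$

Define the Lipschitz map
$$f(k,e^*)=\big((\sigma_i(k))_{i\in I},\ \nabla F(\bar w)k+e^*\big).$$
Choose $\lambda$ maximizing $\langle Q_\lambda e,e\rangle$ over $\Sigma$, and put $e^*=Q_\lambda e+\zeta$. Then $e^*\in\Theta_{\Sigma,C}(e)$ and

$$\langle\xi,f(k,e^*)\rangle\le\max_{a'\in\mathcal A(\xi)}\langle a',k\rangle+\langle v^*,\zeta\rangle\le-\delta\|\xi\|^2 .$$

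On $\Xi_1:=\Xi\cap\mathcal B$, the vectors $k$ and $e^*$ just constructed have norms at most some $r_0$. Hence

$$E(\xi)=\{e^*\in\Theta_{\Sigma,C}(e(\xi))\cap r_0\mathcal B\mid\langle\xi,f(k(\xi),e^*)\rangle\le-\delta\|\xi\|^2\}$$

is nonempty for $\xi\in\Xi_1$. The mapping $E$ has convex values and closed graph.

*Step 2: return to the original constraint.* Choose $\gamma>0$ with $\gamma\sqrt{|I|+1}\le\delta/3$. Choose $\varepsilon\in(0,1]$ whose product with the Lipschitz constant of $f$ is at most $\delta/3$. Take $s$, $t$ and $\Psi$ from Proposition 3.3 for this $\varepsilon$ and the radius $2r_0$.

For $(\xi,e^*)\in\Xi_1\times r_0\mathcal B$, put $(\tilde e,\tilde e^*)=\Psi(e(\xi),e^*)$ and $\tilde k=(c(\xi),\tilde e)$. Define the continuous map

$$\tilde f(\xi,e^*)=\Big((\sigma_i(\tilde k)+\gamma)_{i\in I},\ \ \frac{F(\bar w+td+ts\tilde k)+\bar y^*+t\omega}{ts}+\tilde e^*-p\Big).$$

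If $e^*\in E(\xi)$, then $\|\tilde k\|\le r:=r_0+1$ by (3.5). For fixed $s$, the fraction equals $\nabla F(\bar w)\tilde k+o(1)$ as $t\downarrow0$, uniformly for such $\tilde k$. After decreasing $t_s$, we therefore have

$$\|\tilde f(\xi,e^*)-f(k(\xi),e^*)\|<\delta\qquad\text{whenever }e^*\in E(\xi). \tag{3.10}$$

*Step 3: a fixed point.* By Kakutani's theorem, the mapping
$$(\xi,e^*)\mapsto\{\Pi_{\Xi_1}(\xi+\tilde f(\xi,e^*))\}\times E(\xi)$$
has a fixed point in $\Xi_1\times r_0\mathcal B$. At that point $\tilde f\in N_{\Xi_1}(\xi)$. Since $0\in\Xi_1$, this gives $\langle\xi,\tilde f\rangle\ge0$.

If $\|\xi\|=1$, then (3.10) and the definition of $E$ give $\langle\xi,\tilde f\rangle<0$, which is impossible. Hence $\|\xi\|<1$ and
$$\tilde f\in N_\Xi(\xi)\subset R^I_-\times\{0\}.$$
Together with (3.4), this is (3.8) for $k=\tilde k$. □

## 4 Directional necessary optimality conditions

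**Definition 4.1.** A linearized feasible direction $d$ is *critical* if the directional derivative $\varphi'(\bar w;d)$ exists and has no positive component. For a linearized feasible $d$, condition $(Q_d)$ is the implication

$$\lambda\in\Lambda_d,\quad(\nu,-v^*)\in\Gamma_d,\quad\nabla F(\bar w)^Tv^*+(0,Q_\lambda v^*+\nu)=0\quad\Longrightarrow\quad v^*=0 .$$

Apply Theorem 3.4 with $I=\emptyset$ and $p=0$. Since $s$ can be arbitrarily small, MSCQ and (P) give

$$(Q_d)\quad\Longrightarrow\quad\operatorname{dist}(\bar w+td,\ M^{-1}(0))=o(t). \tag{4.1}$$

**Theorem 4.2.** *Let $\bar w$ be a local weak Pareto solution of (MP-GEC), and assume MSCQ. Let $d$ be a critical direction satisfying (P), and let $\varphi$ be Lipschitz in direction $d$. Then there are $\lambda\in\Lambda_d$, $z^*\in R^l_+$ and $v^*,\nu\in R^m$ such that*

$$(z^*,v^*)\ne0,\qquad z_i^*\varphi_i'(\bar w;d)=0\quad(i=1,\dots,l),\qquad(\nu,-v^*)\in\Gamma_d,$$

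$$0\in\sum_{i=1}^lz_i^*\,\bar\partial\varphi_i(\bar w;d)+\nabla F(\bar w)^Tv^*+(0,\ Q_\lambda v^*+\nu). \tag{4.2}$$

*One can take $z^*\ne0$ if $(Q_d)$ holds, or if $M$ is subregular in direction $d$.*

*Proof.* Put $I=\{i\mid\varphi_i'(\bar w;d)=0\}$ and $S_i=\bar\partial\varphi_i(\bar w;d)$. We first show that the following statement is false.

(∗) There are $\gamma,r>0$ such that for all small $s>0$ and all $0<t\le t_s$, some feasible point $\bar w+td+tsk$ has $\|k\|\le r$ and $\sigma_i(k)\le-\gamma$ for $i\in I$.

Suppose that (∗) holds. By the definition of $S_i$, we have $\bar\partial\varphi_i(\bar w+td')\subset S_i+\frac{\gamma}{2r}\mathcal B$ when $t>0$ and $\|d'-d\|$ are small. For small $s$ and $i\in I$, Lebourg's mean value theorem gives

$$\varphi_i(\bar w+td+tsk)\le\varphi_i(\bar w+td)-\tfrac12ts\gamma=\varphi_i(\bar w)-\tfrac12ts\gamma+o(t).$$

For $i\notin I$, with $L$ a Lipschitz constant,

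$$\varphi_i(\bar w+td+tsk)\le\varphi_i(\bar w)+t\big(\varphi_i'(\bar w;d)+Lsr\big)+o(t).$$

Fix $s$ small and let $t\downarrow0$. Every objective strictly decreases, contrary to weak Pareto optimality.

Thus (∗) is false, and Theorem 3.4 yields the multipliers, with $z_i^*=0$ for $i\notin I$. Under $(Q_d)$ we necessarily have $z^*\neq0$.

Now suppose that $M$ is subregular in direction $d$ with constant $\kappa'$. Choose $L$ with $S_i\subset L\mathcal B$. Introduce a further parameter $\pi\in R^m$, and apply Theorem 3.4 to $F(x,y)-\pi$ at $(0,\bar w)$, with direction $(0,d)$ and sets $L\kappa'\mathcal B\times S_i$. The objects $\Lambda_d$ and $\Gamma_d$ are unchanged.

If the enlarged system (3.7) had no nontrivial solution, we would obtain bounded pairs $(\pi,k)$ with
$$ts\pi\in M(\bar w+td+tsk),\qquad L\kappa'\|\pi\|+\sigma_i(k)\le-\gamma\quad(i\in I).$$
Subregularity would give feasible points $\bar w+td+tsk'$ with $\|k'-k\|\le\kappa'\|\pi\|$. Then $\sigma_i(k')\le-\gamma$, which is (∗).

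Hence a nontrivial solution exists. Its $(x,y)$-components give (4.2). Its $\pi$-component gives $\|v^*\|\le L\kappa'\sum_iz_i^*$, so $z^*\ne0$. □

We next write out the case $d=0$ and allow the inequalities to depend on $x$. As in [6], we pass to the graph of the moving set.

**Corollary 4.3.** *Let $g:R^{n+m}\to R^q$ be $C^2$, and put $\mathcal L(w,\lambda)=F(w)+\nabla_yg(w)^T\lambda$. Let $\bar w$ be a local weak Pareto solution for a locally Lipschitz $\varphi$ on the set*
$$\{w\mid\ \mathcal L(w,\lambda)=0\ \text{ and }\ 0\le\lambda\perp g(w)\le0\ \text{ for some }\lambda\}.$$
*Assume MSCQ for $g(w)\le0$ at $\bar w$. Then there are a KKT multiplier $\lambda$ at $\bar w$, $z^*\in R^l_+$, $v^*\in R^m$ and $\mu\in R^q$ such that $(z^*,v^*)\ne0$,*

$$0\in\sum_iz_i^*\bar\partial\varphi_i(\bar w)+\nabla_w\mathcal L(\bar w,\lambda)^Tv^*+\nabla g(\bar w)^T\mu,$$

*and*

$$\begin{cases}\mu_i=0&\text{if }g_i(\bar w)<0,\\ \nabla_yg_i(\bar w)v^*=0&\text{if }\lambda_i>0,\\ \mu_i\ge0,\quad\mu_i\nabla_yg_i(\bar w)v^*\ge0&\text{if }g_i(\bar w)=\lambda_i=0.\end{cases}$$

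*Proof.* Discard the inactive constraints, and let $\widetilde\Omega=\{w\mid g(w)\le0\}$. Consider
$$0\in(-\pi,F(w))+N_{\widetilde\Omega}(w),$$
with parameter $\pi\in R^n$ and state $w$. By Lemma 2.3, near $\bar w$ this says that $w$ has a KKT multiplier $\lambda$ with $\pi=\nabla_xg(w)^T\lambda$. Choose such a parameter $\bar\pi$ for $\bar w$. Then $(\bar\pi,\bar w)$ is a local weak Pareto solution, and Theorem 4.2 applies with $d=0$.

The $\pi$-component of (4.2) shows that the adjoint vector has the form $(0,v^*)$. For the multiplier $\lambda$ supplied by the theorem, the critical cone is
$$K=\{e\mid\nabla g(\bar w)e\le0,\ \ \nabla g_i(\bar w)e=0\text{ if }\lambda_i>0\}.$$
For some $e\in K$ we have $\nu\in N_K(e)$ and $-(0,v^*)\in T_K(e)$. Thus $\nu=\nabla g(\bar w)^T\mu$, and $\nabla_yg_i(\bar w)v^*=0$ when $\lambda_i>0$.

Let $\lambda_i=0$. If $\nabla g_i(\bar w)e<0$, then $\mu_i=0$. Otherwise $\mu_i\ge0$ and $\nabla_yg_i(\bar w)v^*\ge0$. □

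The corollary covers optimistic bilevel programs with a $C^2$ convex lower level satisfying Slater's condition. Its sign conditions are those of M-stationarity, together with $\mu_i\ge0$ at biactive indices.

We now return to the setting of [14]. Conditions (4.3) and (4.4) below are conditions (4.2) and (4.3) of that paper.

**Theorem 4.4.** *Let $D=R^q_-$, assume MSCQ, and suppose that $\Lambda=\{\lambda\}$. Let $\bar w$ be a local weak Pareto solution, let $d=(u,v)$ be critical, and let $\varphi$ be Lipschitz in direction $d$. Put $K_0=R^q_-\cap\{\lambda\}^\perp$. Choose $\eta\in N_{K_0}(Av)$ with $\nabla F(\bar w)d+Q_\lambda v+A^T\eta=0$, and write*

$$W(v^*)=\nabla F(\bar w)^Tv^*+\{0\}\times\Big(Q_\lambda v^*+A^TD^*N_{R^q_-}\big((0,\lambda);(Av,\eta)\big)(Av^*)\Big).$$

*Suppose that*
$$0\in W(v^*)\ \Longrightarrow\ v^*=0. \tag{4.3}$$
*Then there are $z^*\in R^l_+$ with $\sum_iz_i^*=1$ and $v^*\in R^m$ such that*
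$$0\in\partial\langle z^*,\varphi\rangle(\bar w;d)+W(v^*). \tag{4.4}$$

*Proof.* Put $G=\operatorname{gph}N_K$ and $\zeta=A^T\eta$. For $d'=(u',v')$ define
$$Jd'=(v',\ -\nabla F(\bar w)d'-Q_\lambda v').$$
The linearized feasible directions form the set $Z=J^{-1}(G)$, and $Jd=(v,\zeta)$. We claim that

$$(\nu,-v^*)\in N_G(v,\zeta)\quad\Longrightarrow\quad J^T(\nu,-v^*)\in W(v^*). \tag{4.5}$$

By Lemma 2.4, $(\nu,-v^*)$ is a regular normal at points $(v',\zeta')\in G$ arbitrarily near $(v,\zeta)$. Since $K=A^{-1}K_0$, Hoffman's bound gives $\eta'\in K_0^\circ$ near $\eta$ with $A^T\eta'=\zeta'$. Then $\eta'\in N_{K_0}(Av')$.

Let $C'$ be the critical cone of $K_0$ at $(Av',\eta')$. The critical cone of $K$ at $(v',\zeta')$ is $A^{-1}C'$, with polar $A^TC'^\circ$. Hence $\nu=A^T\mu$ for some $\mu$ with
$$(\mu,-Av^*)\in C'^\circ\times C'\subset N_{\operatorname{gph}N_{K_0}}(Av,\eta).$$
By Lemma 2.4, the last cone is the directional normal cone that defines the coderivative in $W$. This proves (4.5).

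Let $d'\in Z$ be near $d$, and let $e\in C_{d'}$. By Lemma 2.4, $N_{C_{d'}}(e)\times T_{C_{d'}}(e)$ is the regular normal cone to $G$ at $Jd'+(\varepsilon e,0)$ for small $\varepsilon>0$. Thus $\Gamma_{d'}\subset N_G(v,\zeta)$. By (4.3) and (4.5), condition $(Q_{d'})$ holds. So (4.1) applies to every such $d'$.

By the Arzelà-Ascoli theorem, there are $t_j\downarrow0$ such that
$$\psi^j(d')=\frac{\varphi(\bar w+t_jd')-\varphi(\bar w)}{t_j}$$
converges uniformly near $d$ to a Lipschitz map $\psi$. Weak Pareto optimality and (4.1) give $\max_i\psi_i\ge0$ on $Z$ near $d$. Criticality gives $\max_i\psi_i(d)\le0$. Hence $d$ locally minimizes $\max_i\psi_i$ over $Z$.

We apply Fermat's rule and the chain rules [16, Theorems 6.14 and 10.49]. The qualification for $Z=J^{-1}(G)$ follows from (4.3) and (4.5). We obtain $z^*\ge0$ with $\sum_iz_i^*=1$ and
$$0\in\partial\langle z^*,\psi\rangle(d)+J^TN_G(v,\zeta).$$

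Regular subgradients of a uniform limit are limits of regular subgradients of the approximating functions at converging points. Also,
$$\widehat\partial\langle z^*,\psi^j\rangle(d')=\widehat\partial\langle z^*,\varphi\rangle(\bar w+t_jd').$$
A diagonal argument gives $\partial\langle z^*,\psi\rangle(d)\subset\partial\langle z^*,\varphi\rangle(\bar w;d)$. Now (4.5) yields (4.4). □

**Remark 4.5.** MSCQ cannot simply be omitted from Theorem 4.2. Take $n=m=1$, $g(y)=y^2$, $F=x$ and $\varphi=y$. The origin is optimal and $K=R$. For $d=0$, condition (4.2) reads $v^*=0$ and $z^*+2\lambda v^*=0$, which has only the trivial solution.

In both examples below, $n=1$, $\bar w=0$, and
$$\Omega=\{y\in R^3\mid g_i(y):=\tfrac12y_i^2-y_3\le0,\ \ i=1,2\}.$$
Up to a reflection, this is the set in [8, Example 1]. It is convex and satisfies Slater's condition.

**Example 4.6** (no error bound). Let
$$F(x,y)=\big(y_1-x,\ \ x+x^4-(1+x)y_2,\ \ x\big).$$
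The KKT equations reduce to
$$\lambda_1+\lambda_2=x,\qquad(1+\lambda_1)y_1=x,\qquad(1+\lambda_1)y_2=x+x^4 .$$
They force $x\ge0$. For $x>0$ we have $y_2>y_1>0$, and hence $\lambda_1=0$. Thus $y_1=x$ at every feasible point, and the origin minimizes $\varphi=y_1-x$.

Here $\Lambda=\{0\}$, and $d=(1,1,1,0)$ is critical, with any $\eta\ge0$ such that $\eta_1+\eta_2=1$. If $0\in W(v^*)$, a positive component of $\eta$ forces $v_3^*=0$. The $y_1$- and $y_2$-components give $v_1^*=v_2^*=0$. So (4.3) and $(Q_d)$ hold, and Theorem 4.4 applies.

However, let $a=t/(1+t)$ and $w_t=(t,a,a,a^2/2)$. The multiplier $(t,0)$ shows that
$$\operatorname{dist}(0,M(w_t))\le t^4,\qquad\text{while}\qquad\varphi(w_t)=-\frac{t^2}{1+t}.$$
Thus $M$ is not subregular in direction $d$, and no penalty $\varphi+c\operatorname{dist}(0,M(\cdot))$ is exact.

The hypothesis on $\mathcal H$ in [14] also fails for every choice of $\eta$. By symmetry, let $\eta_1>0$. For fixed small $\varepsilon>0$, the pair $y=(t,(1+\varepsilon)t,0)$, $\lambda=t\eta$ has residual $O(t^2)$. Its distance from $\mathcal H^{-1}(0)$ is of order $t$, because $\lambda_1>0$ forces $|y_1|\ge|y_2|$ on that set.

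**Example 4.7** (nonunique multipliers). Let
$$F(x,y)=\big(y_1-2x,\ \ 2x+2x^3-2y_2,\ \ 1\big).$$
The KKT equations are
$$\lambda_1+\lambda_2=1,\qquad(1+\lambda_1)y_1=2x,\qquad(1+\lambda_1)y_2=2x(1+x^2).$$
For $x\neq0$ they force $\lambda_1=0$. The feasible set is therefore a smooth curve with tangent $(1,2,2,0)$ at the origin, and $\varphi=y_1-2x$ vanishes on it.

The set $\Lambda$ is a segment and $K=\{v\mid v_3=0\}$. For $d=0$, the rule of Theorem 4.2 becomes
$$v_2^*=v_3^*=0,\qquad z^*+v_1^*=0,\qquad z^*+(1+\lambda_1)v_1^*=0. \tag{4.6}$$
Hence $(Q_0)$ holds. A nontrivial solution exists only for $\lambda=(0,1)$, so the multiplier in Theorem 4.2 cannot be prescribed.

The direction $d=(1,1,1,0)$ is linearized feasible, with $\Lambda_d=\{(1,0)\}$, and $\nabla\varphi(0)d=-1$. The tangent and linearized cones therefore have different polars. Thus the Guignard condition for (MP-GEC) fails although $(Q_0)$ holds.

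This direction also shows why the cone $C_d$ is needed. The formula for a unique multiplier would give the cone $K$ and lead to (4.6), which has no nontrivial solution at $\lambda=(1,0)$. The correct cone is $C_d=\{e\mid e_3=0,\ e_2\le e_1\}$. With it, (4.2) holds for $z^*=0$, $v^*=(1,1,0)$ and $\nu=(-2,2,0)$.

## 5 Conclusions

For $C^2$ inequality constraints and directionally Lipschitz objectives, MSCQ alone yields a Fritz John rule with $(z^*,v^*)\ne0$ in every critical direction. Nonunique multipliers are handled by the second critical cone $C_d$, and a fixed point argument replaces the error bounds used in earlier work.

Two restrictions remain. We obtained limiting subdifferentials of the objectives only for a unique multiplier. For nonpolyhedral cones, we treated only directions with $v=0$.

## References

[1] L. Adam, R. Henrion and J.V. Outrata, On M-stationarity conditions in MPECs and the associated qualification conditions, *Math. Program.* 168 (2018) 229–259.

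[2] N.H. Chieu and L.V. Hien, Computation of graphical derivative for a class of normal cone mappings under a very weak condition, *SIAM J. Optim.* 27 (2017) 190–204.

[3] A.L. Dontchev and R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* 6 (1996) 1087–1105.

[4] H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, *SIAM J. Optim.* 24 (2014) 898–931.

[5] H. Gfrerer, Linearized M-stationarity conditions for general optimization problems, *Set-Valued Var. Anal.* 27 (2019) 819–840.

[6] H. Gfrerer and B.S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, *SIAM J. Optim.* 29 (2019) 423–453.

[7] H. Gfrerer and J.V. Outrata, On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications, *Optimization* 65 (2016) 671–700.

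[8] H. Gfrerer and J.J. Ye, New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, *SIAM J. Optim.* 27 (2017) 842–865; statements numbered as in arXiv:1611.07891.

[9] H. Gfrerer and J.J. Ye, New sharp necessary optimality conditions for mathematical programs with equilibrium constraints, *Set-Valued Var. Anal.* 28 (2020) 395–426.

[10] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* 12 (1974) 229–236.

[11] F. Harder, New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints, arXiv:2109.01623.

[12] R. Henrion, J.V. Outrata and T. Surowiec, On the co-derivative of normal cone mappings to inequality systems, *Nonlinear Anal.* 71 (2009) 1213–1226.

[13] J. Ma and D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194.

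[14] F.-Y. Meng, Z.-H. Xiao and Y.-H. Ren, Directional optimality conditions for multiobjective program constrained by parameterized variational inequalities, 2022.

[15] B.S. Mordukhovich and J.V. Outrata, Coderivative analysis of quasi-variational inequalities with applications to stability and optimization, *SIAM J. Optim.* 18 (2007) 389–412.

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
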